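\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\begin{document}

\title{A Short Proof of the Null Limit Theorems\\
for the Mean Variance Test of Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean variance (MV) test of Cui and Zhong detects dependence between a
continuous variable $X$ and a categorical variable $Y$ with $R$ classes.
Under independence, its statistic converges in distribution to
$\sum_{j\ge1}\chi_j^2(R-1)/(\pi^2j^2)$ for fixed $R$, and it is
asymptotically normal for diverging $R$. We derive both results from one
decomposition. The $R$ within-class Cram\'er--von Mises statistics add up to
the pooled Cram\'er--von Mises statistic plus the MV statistic, with an error
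of mean square at most $R^2/n$. The pooled statistic depends only on the order
statistics and the MV statistic only on the ranks, so the two are independent.
For fixed $R$, the limit follows by dividing Laplace transforms. For diverging
$R$, it follows from Lyapunov's theorem, and the admissible number of equally
likely classes grows from $o(n^{1/3})$ to $n/(2\log n)$. The proof is
self-contained and uses no weak convergence of stochastic processes.
\end{abstract}

\section{Introduction}

Whether a continuous measurement is related to a class label is a basic
question of data analysis. A geneticist asks it about an expression level and a
tissue type, and may ask it for thousands of genes at once. Permutation
p-values are then expensive, and a test with an explicit null distribution is
valuable. Cui and Zhong (2018, 2019) built such a test on the mean variance
(MV) index of Cui, Li and Zhong (2015). Their main theorem says that, under
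independence and with a fixed number $R$ of classes, the test statistic $T_n$
converges in distribution to $Q_{R-1}$, where
\begin{equation}\label{Q}
Q_d=\sum_{j=1}^{\infty}\frac{\chi_j^2(d)}{\pi^2j^2}
\end{equation}
and the $\chi_j^2(d)$ are independent chi-square variables with $d$ degrees of
freedom.

Limits of this form have a long history. For the empirical distribution
function $H_m$ of $m$ independent uniform variables on $[0,1]$, Smirnov (1936)
found the limit law $Q_1$ of the Cram\'er--von Mises statistic
\begin{equation}\label{omega}
\omega_m^2=m\int_0^1[H_m(x)-x]^2\,dx .
\end{equation}
Rosenblatt (1952) and Fisz (1960) obtained the same limit for two samples.
Given the labels, $T_n$ is the several-sample statistic of Kiefer (1959), who
derived the law $Q_{R-1}$ by passing to Brownian bridges. Cheng and Jones
(2004) extended that statistic to factorial designs, where it decomposes like a
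sum of squares. Curry, Dang and Sang (2019) avoided stochastic processes for a
closely related two-sample statistic, using second-order H\'ajek projections
and the spectrum of an integral operator. The proof of Cui and Zhong (2018)
linearizes $T_n$, changes the integrating measure by a fourth-moment
calculation, applies a functional central limit theorem, rotates the Gaussian
limit, and quotes the series expansion of the Brownian bridge. For diverging
$R$ they add a martingale argument. Zhang, Chen and Zhu (2022) proved normal
limits for a related statistic whose classes are slices of equal size.

In this paper we obtain the limit of $T_n$ by cancellation. The model is the
textbook derivation of the law of the normal sample variance, in which one
splits a sum of squares into two independent parts and divides their moment
generating functions; see Hogg and Craig (1958). Here the independence comes
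from a different classical fact, that ranks are independent of order
statistics. We are not aware of an earlier use of this cancellation for $T_n$.
It has three advantages. (1) The only central limit theorem needed for fixed
$R$ is the one for i.i.d.\ vectors of finite dimension. There is no limiting
process, no projection of $T_n$ and no matrix to diagonalize. (2) The class
proportions never have to be estimated or to converge. It is enough that every
class becomes large. (3) The same decomposition gives the normal limit for
diverging $R$, under a weaker condition than that of Cui and Zhong.

Section 2 recalls the MV index and states the decomposition. Section 3 gives
the two limit theorems, and Section 4 comments on the method and its scope.
The Appendix contains complete proofs.

\section{Mean Variance Index and a Decomposition}

Let $X$ have a continuous distribution function $F$, and let $Y$ take the
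values $y_1,\ldots,y_R$, $R\ge2$, with positive probabilities
$p_1,\ldots,p_R$. With $F_r(x)=P(X\le x\mid Y=y_r)$, the MV index is
\[
MV(X|Y)=\sum_{r=1}^Rp_r\int[F_r(x)-F(x)]^2\,dF(x).
\]
It vanishes exactly under the hypothesis $H_0$ that $X$ and $Y$ are
independent. Take an i.i.d.\ sample $(X_i,Y_i)$, $1\le i\le n$. Let $n_r$ be
the size of class $r$, let $\hat F_r$ be the empirical distribution function of
the $X_i$ in that class, and let $\hat F$ be that of all the $X_i$. The MV
test statistic is $n$ times the plug-in estimate of the index, namely
\begin{equation}\label{T}
T_n=\frac1n\sum_{i=1}^nG(X_i),\qquad
G(x)=\sum_{r=1}^Rn_r[\hat F_r(x)-\hat F(x)]^2 ,
\end{equation}
where an empty class contributes zero. Write $n_{\min}=\min_rn_r$ and
$p_{\min}=\min_rp_r$.

Assume $H_0$ and condition on labels $Y_1,\ldots,Y_n$ with $n_{\min}\ge1$. The
$X_i$ are still i.i.d. Replacing $X_i$ by $F(X_i)$ almost surely preserves
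their order, and hence $T_n$, so we take them to be uniform on $[0,1]$. Define
the within-class and pooled Cram\'er--von Mises statistics
\[
W_r=n_r\int_0^1[\hat F_r(x)-x]^2\,dx,\qquad
W=n\int_0^1[\hat F(x)-x]^2\,dx .
\]
The variables $W_1,\ldots,W_R$ are independent, because they use disjoint
observations. Moreover, $W_r$ has the law of $\omega_{n_r}^2$ and $W$ has the
law of $\omega_n^2$. The following lemma is the key step.

\begin{lem}\label{lem:dec}
Under $H_0$ and given labels with $n_{\min}\ge1$, the statistics $T_n$ and $W$
are independent, and
\begin{equation}\label{dec}
W_1+\cdots+W_R=W+T_n+\Delta_n,\qquad E\Delta_n^2\le R^2/n .
\end{equation}
\end{lem}

We also need Smirnov's one-sample limit. For $s>0$, put
$L_m(s)=E\exp(-s\omega_m^2)$ and $L(s)=E\exp(-sQ_1)$.

\begin{lem}\label{lem:one}
For every $s>0$, $L_m(s)\to L(s)$ as $m\to\infty$.
\end{lem}

\noindent{\sc Remark:} Lemma \ref{lem:one} is classical. To keep the argument
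complete, we include its short proof by the cosine components of Durbin and
Knott (1972).

\section{Main Results}

\subsection{Asymptotic Null Distribution when $R$ is Fixed}

The first result is the main theorem of Cui and Zhong (2018, Theorem 3.1).

\begin{thm}\label{thm:fixed}
Let $X$ be continuous and let the number $R$ of classes be fixed. Under $H_0$,
as $n\to\infty$,
\[
T_n\dto\sum_{j=1}^{\infty}\frac{\chi_j^2(R-1)}{\pi^2j^2}.
\]
The same limit holds conditionally on the labels, along any sequence of label
vectors with $n_{\min}\to\infty$.
\end{thm}

\noindent{\sc Remark:} The decomposition explains the degrees of freedom. The
left side of \eqref{dec} tends to a sum of $R$ independent copies of $Q_1$. On
the right side $W$ accounts for one copy, which leaves $R-1$ copies for $T_n$.

\subsection{Asymptotic Null Distribution when $R$ is Diverging}

Now let $R$ and the $p_r$ depend on $n$.

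\begin{thm}\label{thm:div}
Let $X$ be continuous, and suppose that $R\to\infty$ and
$np_{\min}-2\log R\to\infty$. Under $H_0$, as $n\to\infty$,
\[
\frac{T_n-(R-1)/6}{\sqrt{(R-1)/45}}\dto N(0,1).
\]
The same limit holds conditionally on the labels, along any sequence of label
vectors with $R\to\infty$ and $n_{\min}\to\infty$.
\end{thm}

\noindent{\sc Remark:} Theorem 3.4 of Cui and Zhong (2018) assumes
$\sqrt R/p_{\min}=o(\sqrt n)$. This gives
$np_{\min}/R\ge np_{\min}^2/R\to\infty$, which implies our condition. For
$p_r=1/R$, their condition is $R=o(n^{1/3})$, while ours holds whenever
$R\le n/(2\log n)$.

\section{Discussions}

The limit theory of the MV test has been reduced to that of the one-sample
statistic. The reduction costs one analysis of variance identity and one
variance calculation for uniform spacings. The usual obstacle is that $T_n$
integrates against the random measure $d\hat F$. Given the ranks, that
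integral is a constant, and the integral against $dx$ is a linear combination
of spacings, so their mean square distance can be written down exactly.

As a check, the proof of Lemma \ref{lem:dec} gives
$\frac{n}{n+1}ET_n=E(\sum_rW_r-W)=(R-1)/6$ when no class is empty. For $R=2$
this is the known mean $1/6+1/(6n)$ of the two-sample statistic
(Anderson, 1962).

The method relies on $H_0$, because the ranks need not be independent of the
order statistics otherwise. We therefore do not revisit the results of Cui and
Zhong on fixed alternatives, which play no part in the null theory.

\section*{Appendix: Proofs of Theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We work in the setting of Section 2. The labels are fixed and the $X_i$ are
uniform, until we average over the labels at the end of each theorem. Since
$e^{-sx}$ is $s$-Lipschitz on $[0,\infty)$, nonnegative random variables
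satisfy
\begin{equation}\label{lip}
|Ee^{-s\xi}-Ee^{-s\eta}|\le sE|\xi-\eta| .
\end{equation}
We use the continuity theorem in the following form (Feller, 1971, Section
XIII.1): if $\xi_n,\xi\ge0$ and $Ee^{-s\xi_n}\to Ee^{-s\xi}$ for all $s>0$,
then $\xi_n\dto\xi$.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:dec}:}
Put $\alpha_r(x)=\sqrt{n_r}\,[\hat F_r(x)-x]$. As $\hat F$ is the average of
the $\hat F_r$ with weights $n_r/n$, the analysis of variance identity reads
\begin{equation}\label{anova}
G(x)=\sum_{r=1}^R\alpha_r^2(x)-n[\hat F(x)-x]^2 .
\end{equation}
The sample cuts $[0,1]$ into intervals $[X_{(k)},X_{(k+1)})$ of lengths $D_k$,
$0\le k\le n$, where $X_{(0)}=0$ and $X_{(n+1)}=1$. On the $k$th interval $G$
is a constant $g_k$, and $g_0=0$. By \eqref{T} and the integral of
\eqref{anova},
\[
T_n=\frac1n\sum_{k=0}^ng_k,\qquad
\sum_{r=1}^RW_r-W=\sum_{k=0}^ng_kD_k .
\]
The vector $g=(g_k)$ depends only on the ranks, while $W$ and $(D_k)$ depend
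only on the order statistics. By symmetry, all $n!$ rankings are equally likely
given the order statistics. Hence $g$, and with it $T_n$, is independent of
$(W,D_0,\ldots,D_n)$.

The spacings $(D_k)$ are uniformly distributed on the simplex, so
\[
ED_k=\frac1{n+1},\qquad E(D_kD_l)=\frac{1+I\{k=l\}}{(n+1)(n+2)} .
\]
Expand the square of $\Delta_n=\sum_kg_kD_k-T_n$ and use $\sum_kg_k=nT_n$ and
$n\ge2$. This gives
\[
E(\Delta_n^2\mid g)
=\frac{\sum_kg_k^2-(n-2)T_n^2}{(n+1)(n+2)}
\le\frac1n\sum_kg_k^2\,ED_k
=\frac1nE\Big(\int_0^1G^2(x)\,dx\Bigm|g\Big).
\]
By \eqref{anova} and the Cauchy--Schwarz inequality,
$G^2\le R\sum_r\alpha_r^4$. Each $\alpha_r(x)$ is a centered binomial variable
divided by $\sqrt{n_r}$, so
$E\alpha_r^4(x)\le x(1-x)/n_r+3x^2(1-x)^2\le1$. Therefore
$E\Delta_n^2\le R^2/n$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:one}:}
Let $U_1,\ldots,U_m$ be the uniform sample in \eqref{omega}. In the orthonormal
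basis $\{\sqrt2\sin\pi jx\}_{j\ge1}$ of $L^2[0,1]$, the function
$x\mapsto I\{u\le x\}-x$ has coefficients $\sqrt2\cos(\pi ju)/(\pi j)$.
Parseval's identity gives
\[
\omega_m^2=\sum_{j=1}^\infty\frac{Z_{mj}^2}{\pi^2j^2},\qquad
Z_{mj}=\frac1{\sqrt m}\sum_{i=1}^m\sqrt2\cos(\pi jU_i).
\]
The variables $\sqrt2\cos(\pi jU_1)$, $j\ge1$, are centered and orthonormal.
By the central limit theorem in $\mathbb R^J$, the sum of the first $J$ terms
converges in distribution to the corresponding sum for $Q_1$. In both series
the remaining terms have total mean
$\varepsilon_J=\sum_{j>J}(\pi j)^{-2}$. Thus \eqref{lip} gives
$\limsup_m|L_m(s)-L(s)|\le2s\varepsilon_J$. Let $J\to\infty$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:fixed}:}
Apply \eqref{lip} to $\sum_rW_r$ and $W+T_n$. Each is a sum of independent
nonnegative terms, and Lemma \ref{lem:dec} gives
\[
\Big|\prod_{r=1}^RL_{n_r}(s)-L_n(s)\,Ee^{-sT_n}\Big|\le\frac{sR}{\sqrt n}.
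\]
If $n_{\min}\to\infty$, then by Lemma \ref{lem:one} every $L_{n_r}(s)$, as
well as $L_n(s)$, tends to $L(s)>0$. Hence $Ee^{-sT_n}\to L(s)^{R-1}$. This is
the Laplace transform of $Q_{R-1}$, because independent chi-square variables
add, and the conditional statement follows. For random labels,
$n_{\min}\to\infty$ almost surely by the strong law of large numbers, and
bounded convergence gives the unconditional statement. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:div}:}
We first record the moments of $\omega_m^2$. Its mean is
$\int_0^1x(1-x)\,dx=1/6$. In the expansion of
$E[\sum_{i\le m}(I\{U_i\le x\}-x)]^6$, a term vanishes if some index occurs
exactly once. The other terms involve at most three distinct indices, so there
are at most $3^6m^3$ of them, each bounded by $1$. Jensen's inequality then
gives $E(\omega_m^2)^3\le3^6$ for all $m$. Hence $(\omega_m^2)^2$ is uniformly
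integrable, and Lemma \ref{lem:one} yields
\[
\operatorname{Var}(\omega_m^2)\to\operatorname{Var}(Q_1)
=2\sum_{j=1}^\infty(\pi j)^{-4}=\frac1{45}.
\]

Suppose that $R\to\infty$ and $n_{\min}\to\infty$. The $W_r$ are independent,
with $\sum_r\operatorname{Var}(W_r)\sim R/45$ and
$\sum_rE|W_r-1/6|^3=O(R)=o(R^{3/2})$. By Lyapunov's central limit theorem,
$\sum_r(W_r-1/6)/\sqrt{R/45}\dto N(0,1)$. By \eqref{dec},
\[
T_n-\frac{R-1}6=\sum_{r=1}^R\Big(W_r-\frac16\Big)
-\Big(W-\frac16\Big)-\Delta_n .
\]
The last two terms are $o_p(\sqrt R)$, since $E|W-1/6|\le1/3$ and
$E\Delta_n^2/R\le R/n\le1/n_{\min}$. This proves the conditional statement.

For random labels, put $M_n=(np_{\min}-2\log R)/4$, which tends to infinity.
Since $Ee^{-n_r}=[1-p_r(1-e^{-1})]^n\le e^{-np_r/2}$, Markov's inequality gives
\[
P(n_{\min}\le M_n)\le Re^{M_n-np_{\min}/2}=e^{-M_n}\to0 .
\]
The conditional distribution functions converge along every sequence of label
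vectors with $n_{\min}>M_n$, and therefore uniformly over such vectors.
Averaging over the labels gives the unconditional statement. \qed

\section*{References}
\begin{description}

\item {\sc Anderson, T. W.} (1962). On the distribution of the two-sample
Cram\'er--von Mises criterion. {\it Ann. Math. Statist.} {\bf 33} 1148--1159.

\item {\sc Cheng, R. C. H.} and {\sc Jones, O. D.} (2004). Analysis of
distributions in factorial experiments. {\it Statist. Sinica} {\bf 14}
1085--1103.

\item {\sc Cui, H., Li, R.} and {\sc Zhong, W.} (2015). Model-free feature
screening for ultrahigh dimensional discriminant analysis.
{\it J. Amer. Statist. Assoc.} {\bf 110} 630--641.

\item {\sc Cui, H.} and {\sc Zhong, W.} (2018). A distribution-free test of
independence and its application to variable selection. arXiv:1801.10559.

\item {\sc Cui, H.} and {\sc Zhong, W.} (2019). A distribution-free test of
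independence based on mean variance index. {\it Comput. Statist. Data Anal.}
{\bf 139} 117--133.

\item {\sc Curry, J., Dang, X.} and {\sc Sang, H.} (2019). A rank-based
Cram\'er--von-Mises-type test for two samples. {\it Braz. J. Probab. Stat.}
{\bf 33} 425--454.

\item {\sc Durbin, J.} and {\sc Knott, M.} (1972). Components of
Cram\'er--von Mises statistics. I. {\it J. Roy. Statist. Soc. Ser. B} {\bf 34}
290--307.

\item {\sc Feller, W.} (1971). {\it An Introduction to Probability Theory and
Its Applications, Vol. II,} 2nd ed. Wiley, New York.

\item {\sc Fisz, M.} (1960). On a result by M. Rosenblatt concerning the von
Mises--Smirnov test. {\it Ann. Math. Statist.} {\bf 31} 427--429.

\item {\sc Hogg, R. V.} and {\sc Craig, A. T.} (1958). On the decomposition of
certain $\chi^2$ variables. {\it Ann. Math. Statist.} {\bf 29} 608--610.

\item {\sc Kiefer, J.} (1959). $K$-sample analogues of the Kolmogorov--Smirnov
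and Cram\'er--v. Mises tests. {\it Ann. Math. Statist.} {\bf 30} 420--447.

\item {\sc Rosenblatt, M.} (1952). Limit theorems associated with variants of
the von Mises statistic. {\it Ann. Math. Statist.} {\bf 23} 617--623.

\item {\sc Smirnov, N. V.} (1936). Sur la distribution de $\omega^2$.
{\it C. R. Acad. Sci. Paris} {\bf 202} 449--452.

\item {\sc Zhang, Y., Chen, C.} and {\sc Zhu, L.} (2022). Sliced independence
test. {\it Statist. Sinica} {\bf 32} 2477--2496.

\end{description}

\end{document}
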